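# Bayesian Coresets of Locally Optimal Size via Unbiased Hilbert Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian coreset stands in for a large dataset during inference, and the Hilbert coreset framework builds one without model-specific derivations. However, that framework controls a weighted norm on log-likelihoods rather than the error in the posterior. Later posterior guarantees require tail, curvature or alignment conditions, and do not compare the computed coreset with the smallest one possible. This work gives a construction with both guarantees in essentially every model. We first show that when coreset weights move as a martingale in small steps, the expected KL divergence is half the accumulated squared Hilbert error, measured under the current coreset posterior. This leads to a polynomial-time algorithm that only needs to sample from the posteriors of its own working coresets. It reaches a prescribed KL divergence on every dataset, and a Borsuk–Ulam argument shows that its output is locally minimax optimal, up to logarithmic factors in size and accuracy. The sole assumption is a fourth-moment bound, which enters these guarantees through its logarithm. A one-pass variant predicts any fixed data stream as well as exact Bayesian inference, up to an arbitrarily small expected total log-loss.

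## 1. Introduction

Posterior inference on $N$ observations typically costs $\Omega(N)$ operations per sample. A *Bayesian coreset* (Huggins et al., 2016) lowers this cost by replacing the data with a small weighted subset. Campbell and Broderick (2019) recast coreset construction as sparse approximation in a Hilbert space of log-likelihoods and automated it with random projections. Their bounds concern a norm that depends on a weighting distribution $\hat\pi$. They left open how to choose $\hat\pi$, and how the norm relates to standard measures of posterior discrepancy.

Later work answers these questions under additional hypotheses. Huggins et al. (2018) bound Wasserstein distance by a Fisher-type norm under convexity conditions. Campbell and Beronov (2019) observe that coreset posteriors form an exponential family and propose using the current coreset posterior as $\hat\pi$. They bound the KL divergence by the Hilbert error times a factor measuring how much the Fisher metric varies. Naik et al. (2022) and Chen and Campbell (2024) optimize weights on a random subsample, with convergence results for settings where it contains an exact or nearly exact coreset. The most general bounds we know are those of Campbell (2024). Under subexponentiality and alignment conditions, the optimal weights on a polylogarithmic subsample have bounded KL divergence. That result does not provide a way to find those weights.

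The difficulty is that a norm estimated from samples sees only the region those samples occupy. A coreset can match the log-likelihood there and still create or remove a mode elsewhere. It is therefore unclear whether a black-box method can guarantee its output, or compete with the best possible coreset.

In this work we show that it can do both. We move the weights by a martingale, so that compression is unbiased at every parameter value, including values never sampled. The expected KL divergence is then a sum of local terms, each of which can be estimated from the current coreset posterior. The walk continues while some direction has small Hilbert norm. We prove that when no such direction remains, no method can compress all nearby datasets much further.

The main result, Theorem 4.5, gives KL divergence at most $\epsilon$ with a locally minimax coreset size, up to logarithms. It requires no smoothness, log-concavity, identifiability or assumption on how the data arose. Theorem 4.7 treats a single pass over a stream. Existing guarantees for approximate online Bayesian inference (Ohn, 2026; Lee et al., 2026) concern stochastic data and rely on staying close to the exact posterior. Our prediction guarantee also holds on streams where that is impossible in small memory. All proofs are in Appendix A.

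## 2. Background

Let $\pi_0$ be a prior on a measurable space $\Theta$, and let $\mathcal L_n(\theta)=\log p(y_n\mid\theta)\in\mathbb R$ for $n\in[N]$, where $N\ge2$. For weights in $\mathcal W=\{w\in\mathbb R^N: w\ge0,\ \|w\|_1\le N\}$, define

$$
\mathcal L(w)=\sum_n w_n\mathcal L_n,\qquad A(w)=\log\int e^{\mathcal L(w)}\,d\pi_0,\qquad d\pi_w=e^{\mathcal L(w)-A(w)}\,d\pi_0 .
$$

The full posterior is $\pi=\pi_{\mathbf 1}$, where $\mathbf 1$ is the all-ones vector. We write $1_n$ for the $n$th coordinate vector and $\|w\|_0$ for the coreset size. The letters $c,C$ denote universal positive constants.

**Assumption 2.1.** $A$ is finite on $\mathcal W$, and a number $B\ge1$ is known such that $\mathbb E_{\pi_w}(\mathcal L_n-\mathbb E_{\pi_w}\mathcal L_n)^4\le B^4$ for all $w\in\mathcal W$ and $n\in[N]$.

This assumption is in force throughout. Our algorithms access the model only by evaluating $\mathcal L_n(\theta)$ and by drawing from $\pi_w$. We use the centered Hilbert norm with weighting distribution $\pi_w$,

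$$
\|u\|_w^2=\operatorname{Var}_{\pi_w}\mathcal L(u)=u^TK(w)u,\qquad K(w)_{nm}=\operatorname{Cov}_{\pi_w}(\mathcal L_n,\mathcal L_m).
$$

To assess coreset size we need a benchmark. Let $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, which is at most the KL divergence in either direction.

**Definition 2.2.** The *local minimax size* $k^\star(r,\rho)$ is the least $k\ge1$ with the following property. For every $v\in\mathcal W$ with $\mathrm{KL}(\pi\|\pi_v)\le r$, some $v'\in\mathcal W$ with $\|v'\|_0\le k$ satisfies $H^2(\pi_v,\pi_{v'})\le\rho$.

Each $v$ is a weighted dataset made from the same observations. Thus $k^\star(r,\rho)$ is the smallest size that a method with unlimited computation can guarantee over all such datasets whose posterior is close to $\pi$. Its role is like that of hereditary discrepancy (Lovász et al., 1986). It gives no credit for coincidences in a single dataset, such as one $\mathcal L_n$ being equal to the average of the rest.

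## 3. Coreset construction as a martingale

A small Hilbert error does not imply a small posterior error, even when $\hat\pi=\pi$. Let $\Theta=\{0,1\}$ and $\pi(\{1\})=p$. Suppose a coreset has the correct log-likelihood at $0$ and overestimates it by $2\log(1/p)$ at $1$. As $p\to0$, its squared Hilbert error is at most $4p\log^2(1/p)\to0$, while its posterior concentrates on $1$.

The remedy is to change the weights gradually and without bias. For $w\pm u\in\mathcal W$, define

$$
g_w(u)=\tfrac12\big(A(w+u)+A(w-u)\big)-A(w).
$$

**Proposition 3.1.** Let $W_0=w$ and $W_{t+1}=W_t\pm u_t$, where $W_t\pm u_t\in\mathcal W$ and each sign is a fair coin tossed after $u_t$ is chosen. For any almost surely finite stopping time $\tau$,

$$
\mathbb E\,\mathrm{KL}(\pi_w\|\pi_{W_\tau})=\mathbb E\sum_{t<\tau}g_{W_t}(u_t).
$$

**Lemma 3.2.** If $w\pm u\in\mathcal W$, then

$$
\big|g_w(u)-\tfrac12\|u\|_w^2\big|\le \tfrac16B^3\|u\|_1^3, \tag{3.1}
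$$

$$
g_w(u)\ge\tfrac12\log\big(1+\|u\|_w^2\big), \tag{3.2}
$$

$$
H^2(\pi_{w+u},\pi_{w-u})=2\big(1-e^{-g_w(u)}\big). \tag{3.3}
$$

By (3.1), a walk with small steps has expected KL divergence equal to half its accumulated squared Hilbert error, up to a remainder that we can make negligible. Relations (3.2) and (3.3) hold for steps of any length and give the converse: a direction with large Hilbert norm separates two posteriors. Wainwright et al. (2005) use the same Jensen gap of $A$ to bound partition functions.

## 4. Hilbert walks

Fix a tolerance $\alpha\in(0,\tfrac12]$ and set

$$
X=\frac{NB}{\alpha},\qquad \ell=5\log(4X),\qquad \eta=(4X)^{-4},\qquad \lambda_{\min}=\frac1{32X^2\ell^2}.
$$

Section 4.1 develops a subroutine that removes points from a coreset, and Section 4.2 shows that it stops only when it must. Sections 4.3 and 4.4 use it for batch and streaming construction. The estimation of $K(w)$ is left to Section 5.

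### 4.1. Coreset reduction via eigenvectors

For parameters $\lambda_0\in[\lambda_{\min},1]$ and $\lambda_1\in[0,1]$, define the concave penalty

$$
\Phi(w)=\sum_n\phi(w_n),\qquad \phi(x)=\lambda_0\log\Big(1+\frac x\eta\Big)+\lambda_1\int_0^x\log\frac{N+\eta}{y+\eta}\,dy ,
$$

and its curvature

$$
Q_w(u)=\sum_n a(w_n)u_n^2,\qquad a(x)=-\phi''(x)=\frac{\lambda_0}{(x+\eta)^2}+\frac{\lambda_1}{x+\eta}.
$$

Call $u$ *admissible at $w$* if it vanishes off the support of $w$ and $\sum_nu_n=0$. A random step $\pm u$ raises $A$ and lowers $\Phi$ on average. Algorithm 1 takes such steps while the second effect dominates.

> **Algorithm 1.** REDUCE$(w,\lambda_0,\lambda_1)$
>
> Set $\xi=\lambda_0/(4N^2)$ and $h=\xi/(2B^3N^{3/2})$. Repeat:
>
> 1. Use samples from $\pi_w$ to form an estimate $\hat K$ of $K(w)$ on the support of $w$.
> 2. Find an admissible $u$ with $\|u\|_2=1$ and $u^T\hat Ku\le\frac12Q_w(u)$. If none exists, return $w$.
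> 3. Set $s=\min\{h,\ \min_{n:u_n\ne0}w_n/|u_n|\}$, and replace $w$ by $w\pm su$ with a fair random sign.

Step 2 is a symmetric eigenvalue problem. Unbiased walks on weights appear in balanced sampling (Deville and Tillé, 2004) and discrepancy minimization (Bansal, 2010; Lovett and Meka, 2015). Larsen (2019) used low eigenvectors of a fixed matrix to obtain hereditary guarantees. Here the matrix changes with the weights, and the objective is not quadratic.

**Definition 4.1.** A vector $w$ is *$(\lambda_0,\lambda_1)$-irreducible* if $\|u\|_w^2\ge\frac14Q_w(u)$ for every admissible $u$. An estimate $\hat K$ is *accurate* if its error in operator norm is at most $\xi/4$.

**Lemma 4.2.** Algorithm 1 takes at most $4\ell N/(\xi h^2)+2N$ steps in expectation. Its output $W$ satisfies $\mathbb EW=w$, $\|W\|_1=\|w\|_1$ and $\operatorname{supp}W\subseteq\operatorname{supp}w$. If the estimates are always accurate, then $W$ is $(\lambda_0,\lambda_1)$-irreducible and

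$$
\mathbb E[A(W)+\Phi(W)]\le A(w)+\Phi(w). \tag{4.1}
$$

### 4.2. Irreducible coresets cannot be compressed

Irreducibility is a property of one covariance matrix, and that matrix may be dominated by events of very small probability. Nevertheless, it forces the existence of exponentially many distinguishable posteriors nearby.

**Theorem 4.3.** Let $w\in\mathcal W$ be $(\lambda_0,\lambda_1)$-irreducible with $m=\|w\|_0\ge1$, and let $0<\rho\le10^{-4}\min\{m\lambda_0,1\}$. Define

$$
\mathcal V=\Big\{w+u:\ |u_n|\le w_n\text{ for all }n,\ \ \sum_nu_n=0,\ \ g_w(u)\le36\rho\Big\}.
$$

If $q_1,\dots,q_R$ are any distributions with $\min_jH^2(\pi_v,q_j)\le\rho$ for all $v\in\mathcal V$, then $m\le C\log(2R)$.

Any accurate representation of these posteriors therefore needs $\Omega(m)$ bits. A coreset of size $k$ can be described by $O(k\ell)$ bits, which gives the next bound.

**Corollary 4.4.** If in addition $\rho\ge4e^{-2\ell}$, then

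$$
\|w\|_0\le C\ell\;k^\star\big(2\,\mathrm{KL}(\pi\|\pi_w)+72\rho,\ \rho/4\big).
$$

In particular, every irreducible $w$ satisfies $\|w\|_0\le C\ell\,k^\star(\infty,e^{-2\ell})$.

### 4.3. Coreset construction via mean reversion

Starting Algorithm 1 at $\mathbf 1$ would require samples from the full posterior. Algorithm 2 instead starts from a single observation. It repeatedly shrinks the weights and inserts a random data point, which moves the weights toward $\mathbf 1$ on average. Since $w\mapsto\mathrm{KL}(\pi\|\pi_w)$ is convex and minimized at $\mathbf 1$, this is a descent direction, although we never compute a gradient. A second phase then prunes the result.

> **Algorithm 2.** Bayesian coresets via Hilbert walks
>
> 1. Set $\gamma=\alpha/(8N^2B^2)$, $T=\lceil2/\gamma^2\rceil$ and $W=N1_1$. Draw $T'$ uniformly from $\{0,\dots,T-1\}$.
> 2. Repeat $T'$ times: draw $I$ uniformly from $[N]$ and set
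> $$W\leftarrow\text{REDUCE}\Big((1-\gamma)W+\gamma N1_I,\ \frac{\gamma\alpha}{4\ell},\ \frac{\alpha}{4N\ell}\Big).$$
> 3. Set $m=\|W\|_0$ and $W\leftarrow\text{REDUCE}\big(W,\ \alpha/(2\ell^2m),\ 0\big)$.
> 4. If $\|W\|_0>m/2$, return $W$. Otherwise go to step 3.

**Theorem 4.5.** Fix $\epsilon,\delta\in(0,1)$ and set $\alpha=\delta\epsilon/16$, so that $\ell=O(\log\frac{NB}{\epsilon\delta})$. With the estimator of Section 5, Algorithm 2 runs in expected time polynomial in $N$, $B$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, all of the following hold.

1. Its output satisfies $\mathrm{KL}(\pi\|\pi_W)\le\epsilon$.
2. Its output has size
$$\|W\|_0\le C\ell\;k^\star\big(\epsilon,\ c\,\delta\epsilon/\ell^2\big).$$
3. Every posterior it samples from involves at most $C\ell\,k^\star(\infty,e^{-2\ell})$ observations.

Part 1 holds whether or not the data are compressible, and the user does not supply a coreset size. Part 2 says that if the algorithm returns $M$ points, then some dataset whose posterior is within $\epsilon$ of $\pi$ needs $M/(C\ell)$ points to reach accuracy $c\delta\epsilon/\ell^2$. Part 3 bounds the working size, and the algorithm evaluates log-likelihoods only for the points it currently holds.

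The same argument shows that Hilbert geometry determines the minimax coreset size.

**Corollary 4.6.** Let $\beta=\alpha/(4\ell^2)$. Let $M_\beta$ be the largest size of a nonzero $w\in\mathcal W$ that is $(\beta/\|w\|_0,\,0)$-irreducible. Then

$$
k^\star(\infty,\alpha)\le M_\beta\le C\ell\;k^\star(\infty,c\beta).
$$

### 4.4. Streaming coreset construction

Suppose now that each observation is seen once, with $N$ and $B$ known in advance.

> **Algorithm 3.** One-pass Hilbert walk
>
> Set $W_0=0$. For $t=1,\dots,N$:
>
> 1. Predict with $\hat p_t(\cdot)=\int p(\cdot\mid\theta)\,\pi_{W_{t-1}}(d\theta)$.
> 2. Observe $y_t$ and set $U_t=W_{t-1}+1_t$.
> 3. Set $W_t=\text{REDUCE}\big(U_t,\ \alpha/(2N\ell),\ \alpha/(2t\ell^2)\big)$, and discard the points of weight zero.

Let $p_t$ be the exact posterior predictive density given $y_1,\dots,y_{t-1}$. The regret relative to exact inference is $\mathrm{Reg}=\sum_{t\le N}\log\big(p_t(y_t)/\hat p_t(y_t)\big)$.

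**Theorem 4.7.** Fix $\epsilon,\delta\in(0,1)$ and set $\alpha=\epsilon/2$. Algorithm 3 runs in expected polynomial time, and for every fixed data sequence

$$
\mathbb E\,\mathrm{Reg}+\mathbb E\,\mathrm{KL}(\pi\|\pi_{W_N})=\sum_{t=1}^N\mathbb E\,\mathrm{KL}(\pi_{U_t}\|\pi_{W_t})\le\epsilon. \tag{4.2}
$$

With probability at least $1-\delta$, it never stores more than $C\ell\,k^\star(\infty,e^{-2\ell})$ observations. Consequently:

1. On every fixed stream, $\mathbb E\,\mathrm{Reg}\le\epsilon$.
2. Suppose $\theta\sim\pi_0$, the data are drawn from the model, and Assumption 2.1 holds almost surely with a common $B$. Then $\mathbb E\,\mathrm{KL}(\pi\|\pi_{W_N})\le\epsilon$, with the expectation also taken over the data.

The bound $\epsilon$ is on the total regret over all $N$ predictions. By (4.2), a stream can push the expected posterior error above $\epsilon$ only if the coreset predicts that stream better than exact inference does.

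## 5. Random projection

We estimate $K(w)$ with a centered version of the projection of Campbell and Broderick (2019). Draw $\theta_j,\theta_j'$ independently from $\pi_w$ for $j\in[J]$, and set

$$
\hat K=\frac1{2J}\sum_{j=1}^Jv_jv_j^T,\qquad v_j=\big(\mathcal L_n(\theta_j)-\mathcal L_n(\theta_j')\big)_{n\in\operatorname{supp}w}.
$$

Define the *idealized run* of an algorithm by replacing each inaccurate estimate with the exact matrix. Every conclusion of Lemma 4.2 applies to this run.

**Lemma 5.1.** For any $\zeta\in(0,1)$, a projection dimension $J$ polynomial in $X$ and $1/\zeta$ makes the actual and idealized runs of Algorithm 2 or 3 coincide with probability at least $1-\zeta$.

Running times count real arithmetic operations, eigendecompositions, log-likelihood evaluations and posterior draws. By a union bound, the draws may come from a sampler with sufficiently small inverse-polynomial total variation error.

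## 6. Examples

**The moment bound.** Assumption 2.1 holds if each $\mathcal L_n$ has oscillation at most $B$. It also holds with $B=\max\{1,2G\}$ if the prior is standard Gaussian and each $\mathcal L_n$ is concave and $G$-Lipschitz. Indeed, for $f=\mathcal L_n-\mathbb E_{\pi_w}\mathcal L_n$, the Poincaré inequality applied to $f$ and $f^2$ gives $\mathbb E_{\pi_w}f^4\le5G^4$. These two cases cover the logistic regression, Poisson regression and directional clustering models of Campbell and Broderick (2019).

**Analytic models.** Let $\Theta=[-1,1]^d$ with any prior. Suppose each $\mathcal L_n$ extends holomorphically to a fixed complex neighborhood, where it is bounded by $B/2$. Chebyshev truncation at degree $O(\ell)$ in each coordinate has uniform error at most $e^{-3\ell}$.

By Carathéodory's theorem, any $v\in\mathcal W$ has a $v'$ of size $O(\ell^d)$ with the same total weight and truncated sum. Then $\mathrm{KL}(\pi_v\|\pi_{v'})\le4Ne^{-3\ell}\le e^{-2\ell}$. So for fixed $d$, both algorithms hold only $O(\ell^{d+1})$ points, even if the posterior is multimodal or the model is unidentifiable.

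**Strongly concave models.** Here the $\lambda_1$ term gives a bound linear in the dimension.

**Proposition 6.1.** Let $\pi_0$ be log-concave on $\mathbb R^d$, and suppose $\mu I\preceq-\nabla^2\mathcal L_n\preceq\kappa\mu I$ for all $n$, with $\mu>0$. If $w$ is $(\lambda_0,\lambda_1)$-irreducible with $\lambda_1>0$ and $\|w\|_1\ge1$, then

$$
\|w\|_0\le d+1+\frac{8\kappa^2d}{\lambda_1\|w\|_1}.
$$

Algorithm 3 therefore has expected regret at most $\epsilon$ on every such stream while storing $O(\kappa^2d\,\ell^2/\epsilon)$ observations with high probability. Tracking the posterior on the same streams takes exponentially more memory.

**Proposition 6.2.** There is a family of streams as in Proposition 6.1, with $d=1$, $\kappa=3$ and $B$ polynomial in $N$, with the following property. Any one-pass algorithm that approximates $\pi$ within expected total variation $1/4$ on each of them uses $\Omega(\sqrt N)$ bits.

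## 7. Conclusion

With unbiased updates and the current coreset posterior as the weighting distribution, the Hilbert norm controls the KL divergence and characterizes the attainable coreset size. This gives an automated construction that is accurate on every dataset and locally minimax optimal up to logarithms.

The results have three limitations. The running time is a polynomial of high degree, and we have not tested the algorithms empirically. The algorithms assume a sampler for the working posteriors. Finally, while the output size is compared with a local benchmark, the working size is compared with a global one at inverse-polynomial accuracy. Whether the working size can also be made locally optimal, in time nearly linear in $N$, remains open.

## Appendix A. Technical results and proofs

We use the following standard results.

- **Borsuk–Ulam.** Every continuous $f:S^k\to\mathbb R^k$ has $f(z)=f(-z)$ for some $z$.
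- **Johnson–Lindenstrauss (1984).** Any $R$ points in a Hilbert space admit a map $\Psi$ into $\mathbb R^k$, with $k=\lceil C\log(2R)\rceil$, such that $\frac12\|p-q\|\le\|\Psi p-\Psi q\|\le\|p-q\|$.
- **Kirszbraun (1934).** A 1-Lipschitz map from a subset of a Hilbert space to $\mathbb R^k$ has a 1-Lipschitz extension to the whole space.
- **Brascamp–Lieb (1976).** A $\sigma$-strongly log-concave distribution satisfies the Poincaré inequality $\operatorname{Var}f\le\sigma^{-1}\mathbb E\|\nabla f\|_2^2$.
- **Indexing (Kremer et al., 1999).** A randomized message from which any requested bit of an $n$-bit string can be recovered with probability $2/3$ has length $\Omega(n)$.

Let $w,w+u\in\mathcal W$. For $t\in[0,1]$ we have $e^{\mathcal L(w+tu)}\le e^{\mathcal L(w)}+e^{\mathcal L(w+u)}$. By dominated convergence, $t\mapsto A(w+tu)$ is $C^3$ on $[0,1]$. Its derivatives are the mean, variance and third central moment of $\mathcal L(u)$ under $\pi_{w+tu}$. By Minkowski's inequality, the last two are at most $B^2\|u\|_1^2$ and $B^3\|u\|_1^3$ in absolute value. Writing $\nabla A(w)=(\mathbb E_{\pi_w}\mathcal L_n)_n$, we obtain

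$$
\mathrm{KL}(\pi_w\|\pi_v)=A(v)-A(w)-\langle\nabla A(w),v-w\rangle\le\tfrac12B^2\|v-w\|_1^2\le2N^2B^2. \tag{A.1}
$$

In particular, $A$ is continuous and $w\mapsto\pi_w$ is continuous in Hellinger distance. Put $F(w)=\mathrm{KL}(\pi\|\pi_w)$. Since $F-A$ is affine and REDUCE is unbiased, (4.1) also holds with $F$ in place of $A$.

From $X\ge4$, $N,B\le X$ and $\ell\le20X$, we get $\lambda_{\min}\ge(12800X^4)^{-1}$ and

$$
\log(1+N/\eta)\le\ell,\qquad 36B^2\eta^2\le\lambda_{\min},\qquad 4e^{-2\ell}\le10^{-4}\lambda_{\min}. \tag{A.2}
$$

Also $\phi(0)=0$, and for $0\le x\le x+y\le N$,

$$
0\le\phi(x+y)-\phi(x)\le\ell(\lambda_0+\lambda_1y). \tag{A.3}
$$

**Proof of Proposition 3.1.** The function $v\mapsto\mathrm{KL}(\pi_w\|\pi_v)$ is bounded and differs from $A$ by an affine function. Its conditional expected increment at step $t$ is therefore $g_{W_t}(u_t)\ge0$. Sum up to $\min\{\tau,T\}$ and let $T\to\infty$, using bounded and monotone convergence. ∎

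**Proof of Lemma 3.2.** Taylor's theorem gives (3.1). For independent $\theta,\theta'\sim\pi_w$, the variable $Y=\mathcal L(u)(\theta)-\mathcal L(u)(\theta')$ is symmetric. Hence

$$
e^{2g_w(u)}=\mathbb E_{\pi_w}e^{\mathcal L(u)}\;\mathbb E_{\pi_w}e^{-\mathcal L(u)}=\mathbb E\cosh Y\ge1+\tfrac12\mathbb EY^2=1+\|u\|_w^2 ,
$$

which is (3.2). Finally, $\int\sqrt{d\pi_{w+u}\,d\pi_{w-u}}=e^{-g_w(u)}$, which gives (3.3). ∎

**Proof of Lemma 4.2.** Each step preserves nonnegativity and total weight, and never enlarges the support. Since $a$ is convex, for $y\ge0$ and $x\pm y\in[0,N]$,

$$
\frac{\phi(x+y)+\phi(x-y)}2-\phi(x)=-\int_0^y(y-z)\,\frac{a(x+z)+a(x-z)}2\,dz\le-\frac{a(x)y^2}2 .
$$

So a step lowers $\Phi$ by at least $\frac12s^2Q_w(u)$ in conditional expectation. Moreover $Q_w(u)\ge\xi$ for unit $u$.

If $s<h$, one of the two signs removes a point. Hence the nonnegative quantity $2\Phi(w)/(\xi h^2)+2\|w\|_0$ falls by at least $1$ in conditional expectation at every step. Since $\Phi\le2\ell N$ by (A.3), the bound on the number of steps follows. The weights form a bounded martingale, so $\mathbb EW=w$.

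Now suppose $\hat K$ is accurate. The chosen direction satisfies $\|u\|_w^2\le\frac12Q_w(u)+\frac\xi4\le\frac34Q_w(u)$. Using (3.1), $\|u\|_1\le\sqrt N$ and $s\le h$,

$$
g_w(su)\le\tfrac38s^2Q_w(u)+\tfrac1{12}s^2\xi\le\tfrac12s^2Q_w(u).
$$

Thus $A+\Phi$ is a bounded supermartingale, which proves (4.1). At termination, every admissible unit vector satisfies $\|u\|_W^2\ge\frac12Q_W(u)-\frac\xi4\ge\frac14Q_W(u)$. ∎

**Proof of Theorem 4.3.** We construct a sphere of posteriors whose antipodal points are far apart, and show that a small cover would force two of them together. The parametrization by cuts is that of Alon and West (1986). DeVore et al. (1989) use Borsuk's theorem to bound nonlinear widths. The combination of Johnson–Lindenstrauss and Kirszbraun is due to Cohen et al. (2022).

Identify each distribution with its square-root density relative to a common dominating measure, so that $H$ is a Hilbert space distance. Apply Johnson–Lindenstrauss to $q_1,\dots,q_R$, and extend the result to a 1-Lipschitz map $\Psi$ into $\mathbb R^k$. It suffices to derive a contradiction from $m\ge4k+4$.

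*Step 1: at most one positive weight is below $\eta$.* If $0<w_n,w_{n'}<\eta$ with $n\ne n'$, then irreducibility applied to $1_n-1_{n'}$ gives $4B^2\ge\lambda_0/(8\eta^2)$. This contradicts (A.2). We may therefore choose $r=\lfloor(m-1)/2\rfloor$ disjoint pairs $(n_i,n_i')$ of indices with weights at least $\eta$. Note that $r-k\ge m/4$.

*Step 2: a sphere of long directions.* For $z\in S^k$, split $[0,r]$ into consecutive intervals $I_0,\dots,I_k$ of lengths $rz_0^2,\dots,rz_k^2$. Set

$$
x_i(z)=\sum_{j=0}^k\operatorname{sign}(z_j)\,\big|I_j\cap[i-1,i]\big|,\qquad u(z)=\sum_{i=1}^rx_i(z)\min\{w_{n_i},w_{n_i'}\}\,(1_{n_i}-1_{n_i'}).
$$

The map $u$ is odd. It is continuous because $|I_j|\to0$ as $z_j\to0$. Each $u(z)$ is admissible and satisfies $|u_n(z)|\le w_n$.

There are only $k$ cut points, so $|x_i(z)|=1$ for at least $r-k\ge m/4$ pairs. For the lighter index $n$ of each such pair, $|u_n(z)|=w_n\ge\eta$, and hence $u_n(z)^2/(w_n+\eta)^2\ge\frac14$. Irreducibility gives $\|u(z)\|_w^2\ge m\lambda_0/64$. By (3.2),

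$$
g_w(u(z))\ge\tfrac12\log\Big(1+\frac{m\lambda_0}{64}\Big)\ge\frac{\min\{m\lambda_0,1\}}{256}\ge36\rho .
$$

*Step 3: rescaling into $\mathcal V$.* The function $t\mapsto g_w(tu(z))$ is convex, vanishes at $0$, and is positive for $t>0$ by (3.2). It is therefore strictly increasing on $[0,1]$. Let $t(z)\in(0,1]$ be the unique point where it equals $36\rho$.

The function $t(z)$ is continuous by uniqueness and compactness, and it is even because $g_w$ is even. Put $v(z)=w+t(z)u(z)\in\mathcal V$. Then $v(-z)=w-t(z)u(z)$, so (3.3) gives

$$
H^2(\pi_{v(z)},\pi_{v(-z)})=2(1-e^{-36\rho})>36\rho\qquad\text{for every }z\in S^k. \tag{A.4}
$$

*Step 4: the contradiction.* By Borsuk–Ulam, some $z$ satisfies $\Psi(\pi_{v(z)})=\Psi(\pi_{v(-z)})$. Choose $q_i$ and $q_j$ within Hellinger distance $\sqrt\rho$ of these two posteriors. Then $\|\Psi q_i-\Psi q_j\|\le2\sqrt\rho$, so $H(q_i,q_j)\le4\sqrt\rho$. The triangle inequality gives $H(\pi_{v(z)},\pi_{v(-z)})\le6\sqrt\rho$, contradicting (A.4). ∎

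**Proof of Corollary 4.4.** If $w+u\in\mathcal V$, then $F(w+u)+F(w-u)=2F(w)+2g_w(u)$. Since $F\ge0$, we get $F(w+u)\le2F(w)+72\rho$.

Let $k=k^\star(2F(w)+72\rho,\rho/4)$. Each $\pi_v$ with $v\in\mathcal V$ is then within Hellinger distance $\sqrt\rho/2$ of some $\pi_{v'}$ with $\|v'\|_0\le k$. Round the entries of $v'$ down to multiples of $\sqrt\rho/(2BN)$. By (A.1), this moves the posterior by at most $\sqrt\rho/2$.

There are at most $R=\big(N(1+2BN^2/\sqrt\rho)\big)^k$ rounded vectors, and $\log(2R)\le Ck\ell$. Theorem 4.3 gives the first claim. For the second, take $\rho=4e^{-2\ell}$, which (A.2) permits. ∎

**Proof of Lemma 5.1.** The estimator is unbiased, and each entry has variance at most $(2B)^4/(4J)$. Markov's inequality for the squared Frobenius norm shows that, given the past, an estimate is inaccurate with probability at most $64N^2B^4/(J\xi^2)$.

Both algorithms call REDUCE at most a polynomial number of times, always with $\lambda_0\ge\lambda_{\min}$. By Lemma 4.2, the idealized run forms a polynomial number of estimates in expectation. The probability that the two runs differ is at most the product of this expectation and the bound above. ∎

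**Proof of Theorem 4.5.** Apply Lemma 5.1 with $\zeta=\delta/2$. The running time follows from Lemma 4.2, whose step bound does not require accurate estimates. For the remaining claims we analyze the idealized run.

*First phase.* Let $W_t$ be the weights after $t$ iterations of step 2, and let $\Phi$ be the penalty used there. Define

$$
D(w)=\langle\nabla A(w)-\nabla A(\mathbf 1),\,w-\mathbf 1\rangle=\mathrm{KL}(\pi\|\pi_w)+\mathrm{KL}(\pi_w\|\pi)\ge F(w).
$$

Put $U=(1-\gamma)W_t+\gamma N1_I$. Then $\mathbb E[U-W_t\mid W_t]=\gamma(\mathbf 1-W_t)$ and $\|U-W_t\|_1\le2\gamma N$. By (A.1),

$$
F(U)-F(W_t)=\langle\nabla A(W_t)-\nabla A(\mathbf 1),\,U-W_t\rangle+\mathrm{KL}(\pi_{W_t}\|\pi_U),
$$

and the last term is at most $2\gamma^2N^2B^2=\gamma\alpha/4$. Hence

$$
\mathbb E[F(U)\mid W_t]\le F(W_t)-\gamma D(W_t)+\gamma\alpha/4 .
$$

By (A.3), shrinking the weights does not increase $\Phi$, and the insertion increases it by at most $\ell(\lambda_0+\lambda_1\gamma N)=\gamma\alpha/2$. Combining these bounds with (4.1),

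$$
\mathbb E(F+\Phi)(W_{t+1})\le\mathbb E(F+\Phi)(W_t)-\gamma\,\mathbb ED(W_t)+\tfrac34\gamma\alpha .
$$

We have $F+\Phi\ge0$ and $(F+\Phi)(W_0)\le3N^2B^2$. Summing over $t<T$ gives

$$
\mathbb EF(W_{T'})\le\mathbb ED(W_{T'})\le\frac{3N^2B^2}{\gamma T}+\frac34\alpha\le\alpha .
$$

*Second phase.* A call in step 3 starts with $\Phi\le m\lambda_0\ell=\alpha/(2\ell)$. By (4.1), it raises $F$ by at most this amount in conditional expectation. Every call except the last at least halves the size, so there are at most $\log_2(2N)\le2\ell$ calls. The output therefore satisfies $\mathbb EF(W)\le2\alpha$. By Markov's inequality, $F(W)\le\epsilon/4$ with probability at least $1-\delta/2$, which proves part 1.

*Size.* The output is $(\lambda_0,0)$-irreducible, and the stopping rule gives $\|W\|_0\lambda_0>\alpha/(4\ell^2)$. Apply Corollary 4.4 with $\rho=10^{-4}\alpha/(4\ell^2)$, which is at least $4e^{-2\ell}$ by (A.2). On the event $F(W)\le\epsilon/4$ we have $2F(W)+72\rho\le\epsilon$, and part 2 follows.

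Finally, each call to REDUCE starts with at most one more point than an irreducible vector has. The second claim of Corollary 4.4 gives part 3. ∎

**Proof of Corollary 4.6.** Run steps 3 and 4 of Algorithm 2 with exact matrices, starting from any nonzero $v\in\mathcal W$. The second-phase argument, with $\mathrm{KL}(\pi_v\|\pi_\cdot)$ in place of $F$, gives $\mathbb E\,\mathrm{KL}(\pi_v\|\pi_W)\le\alpha$. Every output is $(\beta/\|W\|_0,0)$-irreducible, so it has size at most $M_\beta$. Some output has error at most $\alpha$, which proves the first inequality. The second is Corollary 4.4 with $\rho=10^{-4}\beta$. ∎

**Proof of Theorem 4.7.** We have $\log\hat p_t(y_t)=A(U_t)-A(W_{t-1})$, $\sum_t\log p_t(y_t)=A(\mathbf 1)$ and $A(0)=0$. Telescoping gives

$$
\mathrm{Reg}+A(W_N)-A(\mathbf 1)=\sum_t\big[A(W_t)-A(U_t)\big].
$$

Since $\sum_t(W_t-U_t)=W_N-\mathbf 1$, subtracting $\langle\nabla A(\mathbf 1),W_N-\mathbf 1\rangle$ from both sides yields

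$$
\mathrm{Reg}+F(W_N)=\sum_t\big[F(W_t)-F(U_t)\big]. \tag{A.5}
$$

Because $\mathbb E[W_t\mid U_t]=U_t$, the $t$th term has expectation $\mathbb E\,\mathrm{KL}(\pi_{U_t}\|\pi_{W_t})$. This proves the equality in (4.2).

Let $\Phi_t$ be the penalty used at time $t$, with $\Phi_0=\Phi_1$. Then $\Phi_t\le\Phi_{t-1}$. In the idealized run, (4.1) and (A.3) give

$$
\mathbb E[F(W_t)-F(U_t)]\le\mathbb E[\Phi_{t-1}(W_{t-1})-\Phi_t(W_t)]+\frac\alpha{2N}+\frac{\alpha}{2t\ell}.
$$

Since $\Phi_0(0)=0$ and $\sum_{t\le N}1/t\le\ell$, these bounds sum to at most $\alpha$.

The right side of (A.5) is at most $2N^3B^2$ in absolute value. Taking $\zeta=\min\{\delta,\ \alpha/(4N^3B^2)\}$ in Lemma 5.1 therefore bounds its expectation in the actual run by $2\alpha=\epsilon$. The time and storage bounds follow from Lemma 4.2 and Corollary 4.4.

Part 1 follows from $F\ge0$. In the setting of part 2, $y_t$ has density $p_t$ given the earlier data and the algorithm's earlier randomness. So $\prod_{s\le t}\hat p_s(y_s)/p_s(y_s)$ is a nonnegative supermartingale, and $\mathbb Ee^{-\mathrm{Reg}}\le1$. Jensen's inequality gives $\mathbb E\,\mathrm{Reg}\ge0$. Averaging (4.2) over the data completes the proof. ∎

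**Proof of Proposition 6.1.** Put $t=\|w\|_1$ and $m=\|w\|_0$, and assume $m>d+1$. The distribution $\pi_w$ is $\mu t$-strongly log-concave. On the support of $w$, write $u_n=\sqrt{w_n+\eta}\,x_n$, and define the positive semidefinite form $P(x)=\sum_{i=1}^d\operatorname{Var}_{\pi_w}\partial_i\mathcal L(u)$. By Brascamp–Lieb and $m\eta\le1\le t$,

$$
\operatorname{tr}P\le(t+m\eta)\,\frac{d\kappa^2\mu^2}{\mu t}\le2d\kappa^2\mu .
$$

The constraints $\sum_nu_n=0$ and $\mathbb E_{\pi_w}\nabla\mathcal L(u)=0$ leave a subspace of dimension at least $m-d-1$. It contains a unit vector $x$ with $P(x)\le\operatorname{tr}P/(m-d-1)$. Irreducibility and a second application of Brascamp–Lieb give

$$
\frac{\lambda_1}4\le\|u\|_w^2\le\frac{P(x)}{\mu t}\le\frac{2d\kappa^2}{t(m-d-1)} .
$$

Rearranging proves the claim. ∎

**Proof of Proposition 6.2.** Fix a $C^2$ function $\psi$ supported in $(-\frac12,\frac12)$, with $|\psi''|\le\frac12$ and $\psi(\theta)=c_0\theta$ on $[-\frac14,\frac14]$ for some $c_0>0$. Take a standard Gaussian prior. For large $N$, put $q=\lceil100\sqrt N/c_0\rceil$ and $n=\lfloor N/(2q)\rfloor$.

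Given $s\in\{0,1\}^n$, begin the stream with $q$ copies of the log-likelihood $-\theta^2/2+s_i\psi(\theta-i)$ for each $i\in[n]$. Given $j\in[n]$, complete it with copies of $-(\theta-b)^2/2$, where $(N-nq)b=(N+1)j$. These finitely many functions are bounded above, so up to constants they are log-likelihoods in a model with one additional outcome. They have $\kappa=3$, and $B$ is polynomial in $N$.

Up to a constant, the log posterior is

$$
-\tfrac{N+1}2(\theta-j)^2+q\sum_is_i\psi(\theta-i).
$$

It is $N/2$-strongly concave with mode $\hat\theta=j+s_jqc_0/(N+1)$. Integration by parts gives $\mathbb E_\pi(\theta-\hat\theta)^2\le2/N$. The two possible modes are at least $50/\sqrt N$ apart. By Markov's inequality, a draw from the algorithm's output therefore reveals $s_j$ with probability at least $\frac34-\frac2{625}>\frac23$.

The memory state after the first $nq$ observations thus solves the indexing problem, and has $\Omega(n)=\Omega(\sqrt N)$ bits. ∎
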